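# A One-Step Proof of the Recovery Guarantee for Restarted Conjugate Gradient Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Blanchard proved that Conjugate Gradient Iterative Hard Thresholding (CGIHT) Restarted stably recovers vectors that are sparse in levels, provided the asymmetric restricted isometry constants of the measurement matrix satisfy an explicit bound. We give a short, self-contained proof of this theorem with the same hypothesis and constants. Each iteration is shown to be a thresholded gradient step for slightly perturbed measurements. The one-step estimate for Normalized Iterative Hard Thresholding (NIHT) then applies directly, and no three-term recurrence is needed. The argument also gives recovery under a weaker restricted isometry condition.

**INDEX TERMS** Compressed sensing, conjugate gradients, iterative hard thresholding, restricted isometry property, sparsity in levels.

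## I. INTRODUCTION

### A. SPARSE RECOVERY BY HARD THRESHOLDING

Suppose a sparse vector $x\in\mathbb R^n$ is observed through $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ is known and $e$ is an unknown misfit. NIHT [1] estimates $x$ by alternating gradient steps with hard thresholding. CGIHT Restarted, due to Blanchard, Tanner, and Wei [2], takes conjugate gradient steps instead for as long as the support stays fixed. Blanchard [3] extended the guarantees for both algorithms to the sparsity in levels model of [4] and improved their constants.

A conjugate gradient direction depends on earlier iterates, and the analysis in [2], [3] tracks this dependence term by term. It bounds the step sizes and the orthogonalization weights, estimates each error by a weighted sum of all previous errors, and constructs a majorizing sequence. It then derives and solves a three-term recurrence for that sequence. A rate of the same form appears for restarted Riemannian conjugate gradients in [5].

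### B. OUTLINE AND CONTRIBUTIONS

We replace those steps by one observation, Lemma 1: the CGIHT update is a gradient step from the current iterate, with $y$ replaced by $y+h$ for a vector $h$ controlled by the current misfit. Treating $h$ as additional noise bounds each error in terms of the preceding error alone (Proposition 1). The main theorem of [3], Theorem 2 below, follows by comparing constants.

Two ingredients come from earlier work. The estimate for a thresholded gradient step is the argument of [6, Thm. 6.18], adapted to variable step sizes and to levels in [7], [3]. The orthogonality of conjugate gradient residuals and the expansion of the search direction in those residuals are due to Hestenes and Stiefel [8]. It is also classical that this direction is a multiple of the gradient at a weighted average of the iterates; see [9, Section 3]. We reprove these facts. What we add is the use of the weighted average off the current support, together with the resulting bound on $h$.

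Section II describes the model and the algorithms. Section III proves Lemma 1 and states the guarantees. The remaining proofs are in Appendix A.

### C. NOTATION

All norms are Euclidean or spectral. For an index set $T$, the vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere, and $A_T$ is the submatrix of columns indexed by $T$. Vectors supported on $T$ are identified with elements of $\mathbb R^T$. Superscripts on vectors and sets count iterations, while superscripts on scalars are powers.

## II. STRUCTURED SPARSITY

### A. SPARSITY IN LEVELS

**Definition 1 ([4]):** Partition $\{1,\dots,n\}$ into levels $S_1,\dots,S_r$, and fix local sparsities $k=(k_1,\dots,k_r)$ with $k_i\le |S_i|$. Let $\Delta_{ck}$ consist of the index sets having at most $ck_i$ elements in each $S_i$. The model $\Sigma$ consists of the vectors whose support lies in $\Delta_k$.

A union of $c$ members of $\Delta_k$ belongs to $\Delta_{ck}$. Ordinary sparsity is the case $r=1$.

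### B. GREEDY ALGORITHMS

Let $\operatorname{DetectSupport}(w)$ select, in each level $S_i$, the indices of $k_i$ entries of $w$ of largest magnitude. Ties are broken arbitrarily.

**Algorithm (CGIHT Restarted [2], [3]).** Set $T^0=\operatorname{DetectSupport}(A^*y)$, $x^0=(A^*y)_{T^0}$, and $p^{-1}=0$. For $l=0,1,\dots$:

1. $r^l=A^*(y-Ax^l)$.
2. If $l=0$ or $T^l\ne T^{l-1}$, set $\beta_l=0$ (restart). Otherwise set $\beta_l=\|r^l_{T^l}\|^2/\|r^{l-1}_{T^l}\|^2$.
3. $p^l=r^l+\beta_lp^{l-1}$.
4. $\alpha_l=\|r^l_{T^l}\|^2/\|Ap^l_{T^l}\|^2$.
5. $w^l=x^l+\alpha_lp^l$.
6. $T^{l+1}=\operatorname{DetectSupport}(w^l)$ and $x^{l+1}=w^l_{T^{l+1}}$.

NIHT is the same iteration with $\beta_l=0$ for every $l$.

If $r^l_{T^l}=0$, Step 4 is undefined and no further iterate is produced. Our statements concern the iterates that are produced. One may instead continue with $w^l=x^l+r^l$ and then restart. Such a step satisfies Lemma 1 with $t=1$ and $h=0$, so the guarantees are unaffected.

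## III. RECOVERY GUARANTEES FOR SPARSITY IN LEVELS

**Definition 2 (Asymmetric Restricted Isometry Constants):** The constants $L_{ck}$ and $U_{ck}$ are the smallest nonnegative numbers such that, for every $S\in\Delta_{ck}$, the eigenvalues of $A_S^*A_S$ lie in $[1-L_{ck},\,1+U_{ck}]$.

Both constants are nondecreasing in $c$. As in [3], we assume throughout that $L_k<1$. Put

$$
\mu_0=\sqrt3\,\frac{U_{3k}+L_{3k}}{1-L_k},\qquad
\xi=\sqrt3\,\frac{\sqrt{1+U_{2k}}}{1-L_k},\qquad
\sigma=\frac{U_k+L_k}{2(1-L_k)}. \tag{1}
$$

Here $\xi$ is the noise constant obtained for both algorithms in [3, Appendix A].

**Theorem 1 (NIHT [3, Thm. 1]):** Let $y=Ax+e$ with $x\in\Sigma$. If $\mu_0<1$, then the iterates of NIHT satisfy

$$
\|x^l-x\|\le\mu_0^l\|x^0-x\|+\frac{\xi}{1-\mu_0}\|e\|.
$$

We turn to CGIHT Restarted. Fix an iteration $l$, and let $q\le l$ be the most recent restart, so that $T^q=\dots=T^l=:T$. For $q\le j\le l$ write

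$$
g^j=r^j_T,\qquad d^j=p^j_T,\qquad G=A_T^*A_T.
$$

Since the support does not change,

$$
x^{j+1}=x^j+\alpha_jd^j,\qquad g^{j+1}=g^j-\alpha_jGd^j\qquad(q\le j<l). \tag{2}
$$

Products of consecutive weights $\beta_j$ telescope, so Step 3 gives the following identity in all of $\mathbb R^n$:

$$
p^j=\sum_{i=q}^j\frac{\|g^j\|^2}{\|g^i\|^2}\,r^i\qquad(q\le j\le l). \tag{3}
$$

The only further property of conjugate gradients that we need is that $g^q,\dots,g^l$ are mutually orthogonal (Lemma 3 in the appendix).

**Lemma 1:** In every iteration $l$ of CGIHT Restarted there are $t\in\mathbb R$ and $h\in\mathbb R^m$ such that

$$
w^l=x^l+tA^*(y+h-Ax^l), \tag{4}
$$

$$
\frac1{1+U_k}\le t\le\frac1{1-L_k},\qquad \|h\|\le\sigma\|y-Ax^l\|. \tag{5}
$$

*Proof:* Abbreviate $g=g^l$ and $d=d^l$, and define

$$
c_j=\frac{\|g\|^2}{\|g^j\|^2},\qquad s=\sum_{j=q}^lc_j,\qquad v=x^l-\frac1s\sum_{j=q}^lc_jx^j.
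$$

The vector $v$ is supported on $T$. The residual is an affine function of the iterate, so (3) reads

$$
p^l=sA^*(y+Av-Ax^l). \tag{6}
$$

Thus (4) holds with $t=s\alpha_l$ and $h=Av$.

Because $d=\sum_j c_jg^j$ and the $g^j$ are orthogonal,

$$
\|d\|^2=s\|g\|^2,\qquad \langle d,g\rangle=\|g\|^2,\qquad\langle g,v\rangle=0. \tag{7}
$$

For the last relation, note that $v$ is a combination of the differences $x^l-x^j$. By (2) and (3), these lie in the span of $g^q,\dots,g^{l-1}$.

The first relation in (7) gives $t=\|d\|^2/\|Ad\|^2$, which proves the bounds on $t$.

Restricting (6) to $T$ gives $d/s=g+Gv$. By (7), $\langle d,Gv\rangle=\|d\|^2/s-\langle d,g\rangle=0$, and therefore $\|Gv\|^2=-\langle g,Gv\rangle$. Let $\lambda$ be the midpoint of $[1-L_k,1+U_k]$, and let $\rho=(U_k+L_k)/2$ be half its length. Using $\|h\|^2=\langle v,Gv\rangle$ and $\langle g,v\rangle=0$, we obtain

$$
\begin{aligned}
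(1-L_k)\|h\|^2\le\|Gv\|^2&=\langle g,(\lambda I-G)v\rangle\\
&=\langle y-Ax^l,\;A_T(\lambda I-G)v\rangle\le\rho\,\|y-Ax^l\|\,\|h\|.
\end{aligned}
$$

The last step uses Cauchy–Schwarz and

$$
\|A_T(\lambda I-G)v\|^2=\langle v,G(\lambda I-G)^2v\rangle\le\rho^2\langle v,Gv\rangle.
$$

Since $\sigma=\rho/(1-L_k)$, the bound on $h$ follows. $\square$

Lemma 1 lets us apply the NIHT estimate with $e+h$ in place of $e$, which gives the following result.

**Proposition 1:** Let $y=Ax+e$ with $x\in\Sigma$, and define

$$
\nu=\mu_0+\sqrt3\,\sigma\,\frac{1+U_{2k}}{1-L_k}.
$$

Every iteration of CGIHT Restarted satisfies

$$
\|x^{l+1}-x\|\le\nu\|x^l-x\|+(1+\sigma)\xi\|e\|. \tag{8}
$$

In particular, if $\nu<1$, then

$$
\|x^l-x\|\le\nu^l\|x^0-x\|+\frac{(1+\sigma)\xi}{1-\nu}\|e\|. \tag{9}
$$

**Theorem 2 (CGIHT [3, Thm. 2]):** Let $y=Ax+e$ with $x\in\Sigma$. Define $\mu=\frac12\big(\tau_1+\sqrt{\tau_1^2+4\tau_2}\big)$, where

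$$
\tau_1=\mu_0+\frac{(1+U_k)(U_k+L_k)}{(1-L_k)^2},\qquad
\tau_2=\sqrt3\,\frac{(1-L_{3k})(1+U_k)(U_k+L_k)}{(1-L_k)^3}.
$$

If

$$
\frac{U_{3k}+L_{3k}}{(1-L_k)^2}\Big(1+2\sqrt3-\sqrt3L_k+(1+\sqrt3)U_k\Big)<1, \tag{10}
$$

then $\mu<1$ and the iterates of CGIHT Restarted satisfy

$$
\|x^l-x\|\le\mu^l\|x^0-x\|+\frac{\xi}{1-\mu}\|e\|. \tag{11}
$$

The proof shows that, under (10), each term on the right of (9) is at most the corresponding term in (11). To see the size of the gain, replace every restricted isometry constant by a common upper bound $\delta$. Then $\nu=\sqrt3\,\delta(3-\delta)/(1-\delta)^2$. The threshold for $\nu<1$ is $\delta\approx0.147$, while the threshold for (10) is $\delta\approx0.091$. As $\delta\to0$, the rate $\nu$ is of order $\delta$, whereas $\mu$ is of order $\sqrt\delta$.

## IV. CONCLUSION

The effect of all earlier iterates on a step of CGIHT Restarted can be absorbed into a single perturbation of the measurements. One estimate for a thresholded gradient step therefore proves the guarantees for both NIHT and CGIHT Restarted. The argument relies on restarting whenever the support changes. Like the theory in [3], it does not cover CGIHT without restarts.

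## APPENDIX A
## PROOFS

### A. TECHNICAL LEMMAS

The first lemma is the standard estimate for a thresholded gradient step [6], [7], [3]. Its factor $\sqrt3$ can be lowered to the golden ratio (see [10]), but we keep the constant used in [3].

**Lemma 2:** Let $x,u\in\Sigma$, $b\in\mathbb R^m$, and $1/(1+U_k)\le t\le1/(1-L_k)$. If $w=u+tA^*(b-Au)$ and $R=\operatorname{DetectSupport}(w)$, then

$$
\|w_R-x\|\le\mu_0\|u-x\|+\xi\|b-Ax\|.
$$

*Proof:* Choose $Q\supseteq\operatorname{supp}(x)$ with exactly $k_i$ indices in level $i$, and put $f=w-x$. In each level, $Q\setminus R$ and $R\setminus Q$ have the same size. The choice of $R$ therefore gives

$$
\|w_{Q\setminus R}\|\le\|w_{R\setminus Q}\|=\|f_{R\setminus Q}\|\le\|f_R\|.
$$

Hence $\|x_{Q\setminus R}\|\le\|f_R\|+\|f_{Q\setminus R}\|$, and

$$
\|w_R-x\|^2=\|f_R\|^2+\|x_{Q\setminus R}\|^2\le3\|f_R\|^2+2\|f_{Q\setminus R}\|^2\le3\|f_{Q\cup R}\|^2. \tag{12}
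$$

Now write $f=(I-tA^*A)(u-x)+tA^*(b-Ax)$, and let $S=Q\cup R\cup\operatorname{supp}(u)\in\Delta_{3k}$. Both $1/t$ and the eigenvalues of $A_S^*A_S$ lie in $[1-L_{3k},1+U_{3k}]$, so $\|I-tA_S^*A_S\|\le t(U_{3k}+L_{3k})$. Also $\|A_{Q\cup R}\|\le\sqrt{1+U_{2k}}$. Thus

$$
\|f_{Q\cup R}\|\le t(U_{3k}+L_{3k})\|u-x\|+t\sqrt{1+U_{2k}}\,\|b-Ax\|.
$$

Combine this with (12) and $t\le1/(1-L_k)$. $\square$

The second lemma is a textbook fact, included for completeness.

**Lemma 3 ([8]):** The vectors $g^q,\dots,g^l$ of Section III are mutually orthogonal.

*Proof:* Suppose that $g^q,\dots,g^j$ are mutually orthogonal, where $j<l$. By (3), $\langle d^j,g^i\rangle=\|g^j\|^2$ for $q\le i\le j$. By (2),

$$
\alpha_i\langle d^j,Gd^i\rangle=\langle d^j,g^i-g^{i+1}\rangle=0\qquad(q\le i<j).
$$

We have $\alpha_i>0$, $g^q=d^q$, and $g^i=d^i-\beta_id^{i-1}$ for $i>q$. It follows that $\alpha_j\langle Gd^j,g^i\rangle$ equals $0$ for $q\le i<j$, and equals $\alpha_j\|Ad^j\|^2=\|g^j\|^2$ for $i=j$. In both cases it equals $\langle g^j,g^i\rangle$. So $g^{j+1}=g^j-\alpha_jGd^j$ is orthogonal to $g^q,\dots,g^j$. $\square$

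### B. NIHT

*Proof of Theorem 1:* Since $p^l=r^l$, Definition 2 gives $1/\alpha_l\in[1-L_k,1+U_k]$. Lemma 2 with $u=x^l$ and $b=y$ yields $\|x^{l+1}-x\|\le\mu_0\|x^l-x\|+\xi\|e\|$. Iterate this inequality and sum the geometric series. $\square$

### C. CGIHT

*Proof of Proposition 1:* By Lemma 1, we may apply Lemma 2 with $u=x^l$ and $b=y+h$. This gives

$$
\|x^{l+1}-x\|\le\mu_0\|x^l-x\|+\xi\big(\|e\|+\|h\|\big).
$$

By (5),

$$
\|h\|\le\sigma\|A(x-x^l)+e\|\le\sigma\sqrt{1+U_{2k}}\,\|x^l-x\|+\sigma\|e\|.
$$

Together these prove (8), and iterating (8) gives (9). $\square$

*Proof of Theorem 2:* It remains to compare the constants in (9) and (11). Let $\kappa=(1+U_k)/(1-L_k)\ge1$. Then

$$
\tau:=\tau_1+\tau_2=\mu_0+2\kappa\sigma+2\sqrt3\,\kappa\sigma\,\frac{1-L_{3k}}{1-L_k}
\le\frac{U_{3k}+L_{3k}}{1-L_k}\Big(\sqrt3+(1+\sqrt3)\kappa\Big). \tag{13}
$$

The right side is the left side of (10). Hence $\tau<1$ and $U_{3k}+L_{3k}<1/2$. The latter implies $1+U_{2k}\le2(1-L_{3k})$, so comparing terms in (13) gives $\nu+\sigma\le\tau$.

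The number $\mu$ is the larger root of $P(z)=z^2-\tau_1z-\tau_2$. Since $P(\tau)=\tau_2(\tau-1)\le0<1-\tau=P(1)$, we have $\tau\le\mu<1$. Therefore

$$
\nu\le\mu<1\qquad\text{and}\qquad(1+\sigma)(1-\mu)\le1-\mu+\sigma\le1-\nu,
$$

and (9) implies (11). $\square$
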